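# COERCIVE LINEAR COMPLEMENTARITY PROBLEMS AS LINEAR PROGRAMS AND LEAST ELEMENT PROBLEMS: A CHARACTERIZATION IN SEPARABLE VECTOR LATTICE HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ be a separable vector lattice Hilbert space with closed positive cone, and let $M:X\to X^*$ be linear, continuous and coercive. Call $p\in X^*$ admissible if, for every $q$, the solution of the complementarity problem $x\ge0$, $Mx+q\ge0$, $(x,Mx+q)=0$ minimizes $(x,p)$ subject to the two inequalities. We characterize the admissible costs and show that for each of them the dual linear program is solvable with no duality gap. The main theorem states that the admissible costs separate the points of $X$ if and only if $M=BA^{-1}$, where $A^{-1}$ embeds $X$ in an $L^2$ space and each $B+sA$, $s\ge0$, is densely defined there and has a positive resolvent on $[0,\infty)$. No symmetry, translation invariance or integral kernel is assumed.

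AMS(MOS) Subject Classifications: 90C33, 90C48, 49J40, 31D05.

Key Words: Linear complementarity problem; linear program; least element; hidden Z-matrix; Frostman's maximum principle; Markov resolvent.

## SIGNIFICANCE AND EXPLANATION

A free boundary problem in complementarity form can be replaced by a linear program when its operator obeys a maximum principle. The replacement is sometimes possible without one, and it is natural to ask exactly when.

We answer this question for coercive problems. A linear programming formulation that works for all data, and tolerates small changes of its cost in a dense set of directions, exists in just one situation. After a linear change of the unknown, both inequalities of the problem must be governed by Markov generators, so that the problem is a Bellman equation with two actions. We construct these generators from the linear programs themselves.

## 1. Introduction

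Mangasarian [1976] found that a linear complementarity problem in $\mathbb R^n$ can be solved by one linear program when its matrix satisfies $MA=B$ for two Z-matrices $A,B$ subject to a positivity condition. Cottle and Pang [1978] explained this by showing that the solution is the least feasible point for a suitable partial order. Such matrices are called hidden Z-matrices, and hidden Minkowski matrices when their principal minors are positive (Pang [1979]). For matrices with positive principal minors a converse follows from the work of Pang and Chandrasekaran [1985] and of Morris and Lawrence [1989].

Cryer and Dempster [1980] carried the case $A=I$ over to vector lattice Hilbert spaces, where it becomes their Condition Z. They did not prove that the dual program has a solution. Other infinite-dimensional least element theories are due to Riddell [1981], Borwein and Dempster [1989], and Schaible and Yao [1995]. We know of no infinite-dimensional converse to Mangasarian's theorem. The matrices $A$ and $B$ can be recovered one column at a time, and in a function space there are no columns.

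Here we prove the theorem and its converse in the setting of Cryer and Dempster, adding only separability. The result is Theorem 6.4:

> For coercive $M$, the complementarity problem is a least element problem for some closed partial order independent of $q$ if and only if $M=BA^{-1}$, where every $B+sA$, $s\ge0$, is a Minkowski operator.

Minkowski operators are defined in section 2. Up to sign and a change of density, they are generators of transient sub-Markov resolvents.

The question has a second history in potential theory, because admissibility of a cost turns out to be a form of Frostman's maximum principle. Hunt [1957] identified the kernels satisfying the stronger *complete* maximum principle with potential kernels of Markov semigroups. Frostman's principle was studied on finite sets by Choquet and Deny [1956]. For symmetric convolution kernels, Beurling and Deny connected it with quotients of negative definite functions (Kahane [1966], Hirsch [1980]). Our theorem produces such a quotient without a group or a Fourier transform.

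The proofs borrow several ideas. Theorem 4.2 adapts the reduction argument of Mokobodzki [1970]. Lemma 4.3 is an analytic form of the filling scheme (Rost [1971]). Section 5 uses rapid switching between two operators, as in Evans and Friedman [1979], but applies it to the adjoint problem.

Section 2 collects the tools. Section 3 characterizes a single admissible cost and solves the dual program. Section 4 finds the order structure of the set of all admissible costs. Sections 5 and 6 prove the two halves of the main theorem, and section 7 gives examples.

## 2. Preliminaries

Throughout, $X$ is a separable real Hilbert space which is a vector lattice with closed positive cone $P$. The dual cone is $P^*$, and $(x,w)$ is the value of $w\in X^*$ at $x$. The operator $M:X\to X^*$ is linear and continuous, and
$$(u,Mu)\ge c\|u\|^2,\qquad c>0.$$
Its transpose is defined by $(u,M^*v)=(v,Mu)$. The letter $C$ denotes various constants.

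The lattice operations need not be continuous in $X$. However, $P$ is closed and generating, so every $x$ is a difference of two elements of $P$ of norm at most $C\|x\|$. Hence
$$(|x|,w)\le C\|x\|\,\|w\|,\qquad w\in P^*. \tag{2.1}$$

For a $\sigma$-finite measure $m$, let $L^0(m)$ be the space of a.e. finite measurable functions with the topology of local convergence in measure. We use three published theorems.

* **Kakutani–Bohnenblust.** Let $k=1$ or $2$. A Banach lattice in which $\|x+y\|^k=\|x\|^k+\|y\|^k$ for disjoint $x,y\ge0$ is lattice isometric to some $L^k(m)$. In the separable case $m$ can be taken $\sigma$-finite.
* **Hahn–Banach–Kantorovich.** Every sublinear map from a real vector space into $L^0(m)$ dominates a linear map.
* **Nikishin–Maurey.** If $G$ is a continuous linear map from a Hilbert space into $L^0(m)$, then for some measurable $g>0$ the map $u\mapsto g\,Gu$ is bounded into $L^2(m)$.

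For the first two see Aliprantis and Burkinshaw [1985], and for the third see Maurey [1974].

### 2.1 A pivot space

**Lemma 2.1.** There is a $\sigma$-finite measure $m$ such that $X$ embeds continuously as a dense sublattice of $H=L^2(m)$.

**Proof:** Sum a dense sequence of $P^*$ with small positive weights. This gives a strictly positive functional $p_0$. The completion of $X$ in the norm $(|x|,p_0)$ is a separable $L^1$ space, and by (2.1) $X$ embeds continuously in it. After multiplication by a positive function, $X$ embeds continuously as a sublattice of the corresponding $L^2$ space. Its closure there is again an $L^2$ space. $\square$

We fix any such $H$. For $X=H_0^1(\Omega)$ one may take $H=L^2(\Omega)$. Thus $X\subset H\subset X^*$ densely, and $P=X\cap H_+$. All integrals are with respect to $m$, and relations between functions hold almost everywhere. We put
$$D=\{u\in X: Mu\in H\},$$
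which is dense in $X$.

We also fix a dense sequence $e_j$ in $P$ and an element $e\in P$ such that each $e_j$ is at most a multiple of $e$. A weighted sum of the $e_j$ will do. Since $X$ is dense in $H$, we have $e>0$ a.e.

Suppose $j(\omega,t)$ is measurable in $\omega$, is nondecreasing and uniformly Lipschitz in $t$, and has $j(\cdot,0)\in H$. Then
$$Mu+j(\cdot,u)=h \tag{2.2}$$
has a unique solution $u\in X$ for every $h\in X^*$, because its left side is Lipschitz and strongly monotone. The same holds for $M^*$. In particular, for $b\in L^\infty_+$ the operator $M+b$ is an isomorphism of $X$ onto $X^*$, and it maps $D$ onto $H$.

For $u\in X$,
$$u_s=s(M+s)^{-1}u\ \rightharpoonup\ u\quad\text{in }X\quad\text{as }s\to\infty. \tag{2.3}$$
Indeed, $(u_s-u,Mu_s)+s\int(u_s-u)^2=0$. So $u_s$ is bounded in $X$ and tends to $u$ in $H$.

### 2.2 Minkowski operators

A densely defined operator $L$ in $H$ is a **Minkowski operator** if, for every $\lambda\ge0$, $L+\lambda$ has a bounded, positivity preserving inverse $R_\lambda$ defined on all of $H$.

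In $\mathbb R^n$ these are the nonsingular M-matrices. In general $v_0=R_0e$ is positive a.e., since the range of $R_0$ is dense, and $\lambda R_\lambda v_0\le v_0$. Therefore $f\mapsto v_0^{-1}R_\lambda(v_0f)$ is a sub-Markov resolvent.

The next lemma contains two facts of a standard kind.

**Lemma 2.2.**

(i) If $L$ is a Minkowski operator and $b\in L^\infty_+$, then $L+b$ has a bounded positive inverse.

(ii) Let $\Gamma:H\to H$ be linear, bounded and injective, and suppose that for all $h\in H$
$$\Gamma h\ge0\text{ on }\{h<0\}\quad\Longrightarrow\quad\Gamma h\ge0. \tag{2.4}$$
Then $\Gamma^{-1}$ is a Minkowski operator.

**Proof:** (i) Take $\lambda\ge\sup b$. The resolvent identity gives $\sum_{j<n}(\lambda R_\lambda)^jR_\lambda\le R_0$. Hence $\sum_j(R_\lambda(\lambda-b))^jR_\lambda$ converges strongly to a positive right inverse of $L+b$. If $(L+b)v=0$, then $|v|\le\lambda R_\lambda|v|$. It follows that $nR_\lambda|v|\le R_0|v|$ for all $n$, so $v=0$.

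(ii) By (2.4), $\Gamma$ is positive. Suppose that $R_\lambda=(\Gamma^{-1}+\lambda)^{-1}$ exists for some $\lambda\ge0$. Let $h\ge0$ and $v=R_\lambda h=\Gamma(h-\lambda v)$. Wherever $h-\lambda v<0$ we have $v>0$, so $v\ge0$ by (2.4). Thus $0\le R_\lambda\le\Gamma$, and $\|R_\lambda\|\le\|\Gamma\|$. Starting from $\lambda=0$, Neumann series now give $R_\lambda$ for all $\lambda\ge0$.

It remains to show that the range of $\Gamma$ is dense. Put $v_0=\Gamma e$. If $v_0=0$ on a set $S$, then (2.4) applied to $-e1_S$ gives $\Gamma(e1_S)=0$, so $S$ is null. Also $\lambda R_\lambda v_0=v_0-R_\lambda e\le v_0$.

Let $|v|\le v_0$. Then $|\lambda R_\lambda v|\le v_0$, and $\Gamma\lambda R_\lambda v=\Gamma v-R_\lambda v\to\Gamma v$ as $\lambda\to\infty$. Since $\Gamma$ is injective, $\lambda R_\lambda v\rightharpoonup v$. So $v$ is in the closure of the range, and such $v$ span a dense subspace of $H$. $\square$

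## 3. The linear program, its dual, and the admissible costs

For $q\in X^*$ let $F(q)=\{x\in P: Mx+q\ge0\}$. We consider four problems.

* **(LC)** Find $x\in F(q)$ with $(x,Mx+q)=0$.
* **(LP)** Minimize $(x,p)$ over $x\in F(q)$.
* **(LD)** Maximize $-(y,q)$ over $Y=\{y\in P: M^*y\le p\}$.
* **(LE)** Given a closed pointed convex cone $Q\subset X$, find $x\in F(q)$ with $F(q)\subset x+Q$.

By the theorem of Stampacchia [1964], LC has exactly one solution $x(q)$.

A cost $p\in X^*$ is **admissible** if $x(q)$ solves LP for every $q$. Let $\mathcal C$ be the set of admissible costs. Let $K$ be the closed convex cone generated by all the sets $F(q)-x(q)$. The cones $\mathcal C$ and $K$ are dual to each other. In particular, $K$ is pointed if and only if $\mathcal C$ separates the points of $X$.

**Theorem 3.1.** The following are equivalent.

(i) $p$ is admissible.

(ii) $(M^*+b)^{-1}p\ge0$ for every $b\in L^\infty_+$.

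(iii) For every $q$ there is $y\in Y$ with $-(y,q)=(x(q),p)$.

**Proof:** Assume (i). Let $h\in H_+$ and $u=(M+b)^{-1}h$. Put $x=u^-$ and $q=bu^+-Mx$. Then $x=x(q)$. Moreover $x+u=u^+$ is in $F(q)$, because $M(x+u)+q=h+bu^-$. Therefore
$$0\le(u,p)=\int h\,(M^*+b)^{-1}p,$$
which gives (ii).

Now write $x=x(q)$ and $w=Mx+q$. For $y\in Y$ the duality gap is
$$\gamma(y)=(x,p)+(y,q)=(x,p-M^*y)+(y,w)\ge0.$$
The same identity holds at every point of $F(q)$, so (iii) implies (i).

Assume (ii). For $y\in Y$ we have $c\|y\|^2\le(y,p)$, so $Y$ is weakly compact. It is therefore enough to find points of $Y$ at which $\gamma$ is arbitrarily small.

Let $\varepsilon>0$, $S=\{x\le\varepsilon e\}$ and $y_n=(M^*+n1_S)^{-1}p\ge0$. Since $p-M^*y_n=n1_Sy_n$, we have $y_n\in Y$. Furthermore
$$(x,p-M^*y_n)\le\varepsilon(e,p-M^*y_n)\le C\varepsilon,\qquad n\int_Sy_n^2\le(y_n,p)\le C.$$
A weak cluster point $y\in Y$ thus vanishes on $S$ and satisfies $(x,p-M^*y)\le C\varepsilon$.

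For every $k>0$ we have $y\wedge ke\le(k/\varepsilon)x$, so $(y\wedge ke,w)=0$. Given $j$, choose $k$ with $e_j\le ke$. By (2.1),
$$(y,w)=((y-ke)^+,w)\le(|y-e_j|,w)\le C\|y-e_j\|.$$
Hence $(y,w)=0$ and $\gamma(y)\le C\varepsilon$. $\square$

By duality, Theorem 3.1 shows that
$$K\text{ is the closed convex cone generated by the sets }(M+b)^{-1}H_+,\quad b\in L^\infty_+. \tag{3.1}$$
All these sets lie in $D$.

Cryer and Dempster introduced two conditions. **Condition Z** says that $u\wedge v=0$ implies $(v,Mu)\le0$. **Condition S** says that $Mu\ge r$ and $Mv\ge r$ imply $M(u\wedge v)\ge r$. They proved that Z implies S for coercive $M$, and asked about the converse. In our setting both conditions describe the extreme case $K\subset P$.

**Corollary 3.2.** Condition Z, Condition S, and the admissibility of every $p\in P^*$ are equivalent.

**Proof:** Assume S. Let $x=x(q)$ and $x'\in F(q)$, so that $z=x\wedge x'\in F(q)$. Since $0\le x-z\le x$,
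$$(x-z,M(x-z))=-(x-z,Mz+q)\le0.$$
So $x=z\le x'$. Thus $K\subset P$, which is equivalent to $P^*\subset\mathcal C$.

If $K\subset P$ and $u\wedge v=0$, then the $u_s$ of (2.3) is non-negative by (3.1). Hence $(v,Mu_s)=s\int v(u-u_s)\le0$, and letting $s\to\infty$ gives Z. $\square$

## 4. The cone of admissible costs

In this section no further condition is imposed on $M$. Fix $s\ge0$ and put
$$N=(M^*+s)^{-1},\qquad\mathcal S=\mathcal S_s=N\mathcal C.$$
By Theorem 3.1, $\mathcal S$ is a closed convex cone contained in $P$. For $u\in D$,
$$u\in K\quad\Longleftrightarrow\quad\int r\,(M+s)u\ge0\ \text{ for all }r\in\mathcal S. \tag{4.1}$$

A **test function** is a function of the form
$$\varphi=y+N((b-s)y),\qquad y\in H_+,\quad b\in L^\infty_+,$$
and its **base** is the set $\{y>0\}$. The sum of two test functions is a test function whose base is the union of their bases. To see this, use $y+y'$ with the coefficient $(by+b'y')/(y+y')$.

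We say that $r\in H_+$ satisfies **Condition F** if every test function which is at most $r$ on its base is at most $r$ everywhere. This is a form of Frostman's maximum principle, with $r$ in place of the constant $1$.

**Lemma 4.1.**

(i) Every $r\in\mathcal S$ satisfies Condition F.

(ii) If $r\in H_+$ satisfies Condition F and $r\le x$ for some $x\in X$, then $r\in\mathcal S$ and $\|r\|\le C\|x\|$. The constant does not depend on $r$ or $x$.

**Proof:** (i) Let $\varphi\le r$ on the base $S$ of $\varphi$. Let $f\in H_+$ vanish on $S$, and take $n\ge\max(s,\sup b)$. By (2.2) we can solve
$$Mk+s1_{S^c}k+n1_Sk^+=f.$$
By (3.1), $k\in K\cap D$. Also $(M+s)k=f-\nu$, where $\nu=1_S(nk^+-sk)\ge0$. Now
$$\int\varphi\,(M+s)k=\int y\,(M+b)k=\int y\,(bk-nk^+)\le0.$$
Together with (4.1), this gives
$$\int f\varphi\le\int\nu\varphi\le\int\nu r\le\int fr.$$
Since $f$ is arbitrary, $\varphi\le r$ off $S$ as well.

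(ii) Given $b\in L^\infty_+$, use (2.2) to solve
$$M^*\zeta+s\zeta+(b-s)(\zeta+r)^+=0.$$
The nonlinear term has slopes $s$ and $b$, so (2.2) applies. With $y=(\zeta+r)^+$, the corresponding test function is $\varphi=y-\zeta=r+(\zeta+r)^-$. It equals $r$ on its base, so Condition F forces $\varphi=r$. Thus for each $b$ there is $y_b\in H_+$ with
$$r=y_b+N((b-s)y_b). \tag{4.2}$$

Take $b=s+n$, and put $z_n=ny_b\ge0$ and $r_n=Nz_n$. Then $r_n\le r\le x$, so
$$c\|r_n\|^2\le(r_n,z_n)\le(x,z_n)=(x,(M^*+s)r_n)\le C\|x\|\,\|r_n\|.$$
Hence $r_n$ is bounded in $X$ and $z_n$ is bounded in $X^*$. Therefore $r-r_n=z_n/n\to0$ in $X^*$. It follows that $r\in X$ and $\|r\|\le C\|x\|$.

Finally put $p=(M^*+s)r$. Equation (4.2) says that $(M^*+b)^{-1}p=y_b\ge0$. By Theorem 3.1, $p\in\mathcal C$. $\square$

**Theorem 4.2.**

(i) The infimum in $H$ of any non-empty subset of $\mathcal S$ belongs to $\mathcal S$.

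(ii) If $r,r_1,r_2\in\mathcal S$ and $r\le r_1+r_2$, then $r=t_1+t_2$ with $t_i\in\mathcal S$ and $t_i\le r_i$.

**Proof:** Condition F passes to infima, so (i) follows from Lemma 4.1.

For (ii), let $t$ be the least element of $\mathcal S$ with $t\ge r-r_2$. Then $t\le r_1$ and $0\le r-t\le r_2$. By Lemma 4.1 it suffices to show that $r-t$ satisfies Condition F.

Let $\varphi\le r-t$ on the base $S$ of a test function $\varphi$. Then $\varphi\le r$ and $\varphi\le r_2$ everywhere. Hence
$$t'=t\wedge(r-\varphi)$$
is non-negative and is at least $r-r_2$.

We claim that $t'$ satisfies Condition F. Let $\psi\le t'$ on the base $S'$ of a test function $\psi$. Then $\psi\le t$ everywhere. On $S'$ we have $\varphi+\psi\le r$ by the definition of $t'$. On $S$ we have $\varphi+\psi\le\varphi+t\le r$. Therefore $\varphi+\psi\le r$ everywhere, and so $\psi\le t'$ everywhere.

By Lemma 4.1, $t'\in\mathcal S$. The minimality of $t$ gives $t\le t'\le r-\varphi$, that is, $\varphi\le r-t$. $\square$

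We say that $r\in\mathcal S$ is **carried by** a measurable set $S$ if every $r'\in\mathcal S$ with $r'\ge r$ on $S$ satisfies $r'\ge r$ everywhere. In that case $r$ is also carried by every larger set.

**Lemma 4.3.** For each $h\in H$ there is $f$ with $0\le f\le h^-$ such that
$$\int fr=\max\Big\{-\int ht:\ t\in\mathcal S,\ t\le r\Big\},\qquad r\in\mathcal S. \tag{4.3}$$
Moreover $\int(h+f)r\ge0$ for all $r\in\mathcal S$, with equality if $r$ is carried by $\{f>0\}$.

**Proof:** Call the right side of (4.3) $\Phi(r)$. The maximum is attained, because by Lemma 4.1 it is taken over a bounded closed convex subset of $X$. The function $\Phi$ is positively homogeneous and superadditive. By Theorem 4.2(ii) it is also subadditive. So it extends linearly to $\mathcal S-\mathcal S$.

If $t\in\mathcal S$ and $t\le r_1$, then $t\wedge r_2\in\mathcal S$ and $0\le t-t\wedge r_2\le(r_1-r_2)^+$. Hence
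$$\Phi(r_1)-\Phi(r_2)\le\int h^-(r_1-r_2)^+.$$
By the Hahn–Banach theorem, $\Phi$ extends to $H$ with $\Phi(g)\le\int h^-g^+$. The extension is represented by a function $f$ with $0\le f\le h^-$.

Taking $t=r$ in (4.3) gives $\int(h+f)r\ge0$. If $t$ attains the maximum, then $\int fr=-\int ht\le\int ft$, so $t=r$ on $\{f>0\}$. If $r$ is carried by that set, then $t=r$, and equality holds. $\square$

## 5. From a factorization to the linear program

Let $G:X\to H$ be linear, bounded and injective. On the range of $G$ define
$$A=G^{-1},\qquad B=MG^{-1},$$
so that $M=BA^{-1}$. We call $G$ a **Minkowski factorization** of $M$ if, for every $s\ge0$, the operator $B+sA$ with domain $G(D)$ is a Minkowski operator. The inverse of this operator is $G(M+s)^{-1}$.

In the unknown $v=Gx$, problem LC reads
$$Av\ge0,\qquad Bv+q\ge0,\qquad(Av,Bv+q)=0.$$
This is the weak form of the Bellman equation $\min(Av,Bv+q)=0$.

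**Theorem 5.1.** Let $G$ be a Minkowski factorization of $M$. Then $Gx(q)\le Gx$ for all $q$ and all $x\in F(q)$. Every cost $p=G^*f$ with $f\in H_+$ is admissible. If $f>0$ a.e., then $x(q)$ is the only solution of LP.

**Proof:** All three assertions follow from the second and the injectivity of $G$. Note first that $G$ is non-negative on $P$. Indeed, for $u\in P$ we have $Gu_s=s(B+sA)^{-1}u\ge0$, and (2.3) applies.

Fix $f\in H_+$, $p=G^*f$ and $b\in L^\infty_+$. We verify Theorem 3.1(ii). Write $b=n\theta$, with $n>0$ constant and $0\le\theta\le1$. For $i=0,1$ put
$$L_i=B+inA,\qquad\Gamma_i=L_i^{-1}.$$
The adjoint of $\Gamma_i$ in $H$ is $\Gamma_i^*=(M^*+in)^{-1}G^*$. It is injective, since $L_i$ is densely defined.

Let $\lambda>0$, $b_0=\lambda\theta$ and $b_1=\lambda(1-\theta)$. Starting from $f_0=f$, define, with $i\equiv j\pmod2$,
$$\eta_j=\big((L_i+b_i)^{-1}\big)^*f_j,\qquad f_{j+1}=b_i\eta_j.$$
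These functions are non-negative by Lemma 2.2(i). The resolvent identity gives
$$\eta_j=\Gamma_i^*(f_j-f_{j+1}). \tag{5.1}$$
In particular $\eta_j\in P$.

Let $y^J=\sum_{j\le J}\eta_j$, and let $z^J$ be the part of this sum with $j$ odd. Applying $M^*+in$ to (5.1) and summing, we obtain
$$M^*y^J+nz^J=p-G^*f_{J+1}. \tag{5.2}$$
Evaluate (5.2) at $y^J$. Since $Gy^J\ge0$, we find $\|y^J\|\le\|p\|/c$. This bound does not depend on $J$ or $\lambda$.

The increasing sequences $y^J$ and $z^J$ therefore converge in $H$, to limits with $0\le z_\lambda\le y_\lambda$. Moreover $y^J\rightharpoonup y_\lambda$ in $X$ and $f_J\to0$ in $H$. We pass to the limit in (5.2), and we also sum (5.1) over odd $j$:
$$M^*y_\lambda+nz_\lambda=p,\qquad z_\lambda=\lambda\,\Gamma_1^*(\theta y_\lambda-z_\lambda).$$

Let $(y,z)$ be a weak cluster point in $X\times H$ as $\lambda\to\infty$. Then $\Gamma_1^*(\theta y-z)=0$, so $nz=by$. Hence $(M^*+b)^{-1}p=y\ge0$. $\square$

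## 6. From the least element problem to a factorization

We first construct a separate map $G_s$ for each $s$. We then show that $G_0$ serves for all $s$.

**Lemma 6.1.** Let $K$ be pointed and let $s\ge0$. There is a linear map $G_s:D\to L^0(m)$, continuous for the norm of $X$, such that for $u\in D$:

(a) if $u\in K$, then $G_su\ge0$;

(b) if $G_su\ge0$ on $\{(M+s)u<0\}$, then $u\in K$.

**Proof:** Let $r_0\in\mathcal S$ be a positively weighted sum of a dense sequence in $\mathcal S$. If $r_0$ vanishes on a set $S$, so does every element of $\mathcal S$. Then $\pm(M+s)^{-1}(e1_S)\in K$ by (4.1), and $S$ is null. Thus $r_0>0$ a.e.

Consequently every non-null set $S$ carries a non-zero element of $\mathcal S$, namely the least element of $\mathcal S$ which dominates $r_01_S$.

*Construction.* Say that a pair $(\lambda,S)$, with $\lambda$ real, **bounds** $h\in H$ if
$$\int hr\le\lambda\int er\quad\text{for every }r\in\mathcal S\text{ carried by }S.$$
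To such a pair attach the function equal to $\lambda$ on $S$ and to $+\infty$ elsewhere. Let $\pi(h)$ be the essential infimum of these functions.

For $\lambda>0$ apply Lemma 4.3 to $h-\lambda e$, and put $S=\{f>0\}$. By the equality case, $(\lambda,S)$ bounds $h$. We also have $f\le h^-+\lambda e1_S$ and $\int(h-\lambda e+f)r_0\ge0$. These give
$$\lambda\int_{\{\pi(h)>\lambda\}}er_0\ \le\ \lambda\int_{S^c}er_0\ \le\ \int h^+r_0. \tag{6.1}$$
So $\pi(h)<\infty$ a.e.

If $(\lambda,S)$ bounds $h$ and $(\lambda',S')$ bounds $h'$, then $(\lambda+\lambda',S\cap S')$ bounds $h+h'$. A pair with $\lambda<0$ and $S$ non-null cannot bound $0$. It follows that $\pi(0)=0$, that $\pi(h)\ge-\pi(-h)>-\infty$, and that $\pi:H\to L^0(m)$ is sublinear. Choose a linear map $\Gamma\le\pi$, and put $G_s=\Gamma(M+s)$.

In the rest of the proof $u\in D$ and $h=(M+s)u$.

*Property (a).* If $u\in K$, then $\pi(-h)\le0$ by (4.1). Hence $\Gamma h\ge0$.

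*Property (b).* Suppose $u\notin K$. By (4.1) there are $r\in\mathcal S$ and $\varepsilon>0$ with $\int(h+\varepsilon e)r<0$. Apply Lemma 4.3 to $h+\varepsilon e$. The set $S=\{f>0\}$ is non-null and lies in $\{h<0\}$. By the equality case, $(-\varepsilon,S)$ bounds $h$. Thus $G_su\le-\varepsilon$ on $S$.

*Continuity.* Apply Lemma 4.3 to $-h$. By (4.1) and (a), $\Gamma h\le\Gamma f$. By (4.3) and Lemma 4.1,
$$\int fr_0=\max\{(t,(M+s)u):t\in\mathcal S,\ t\le r_0\}\le C\|u\|.$$
Applying (6.1) to $f$, we get $\lambda\int_{\{G_su>\lambda\}}er_0\le C\|u\|$. The same holds for $-u$. Since $er_0\,dm$ is a finite measure equivalent to $m$, $G_s$ is continuous. $\square$

**Lemma 6.2.** Let $K$ be pointed. For $s\ge0$ and $u\in D$, we have $G_0u>0$ on $\{G_su>0\}$.

**Proof:** Suppose that $G_su>0\ge G_0u$ on a non-null set $S$. Put $h=|Mu|+e$, and solve $M\bar u-s\bar u^-=h$. Then
$$M\bar u\ge h,\qquad(M+s)\bar u\ge h.$$
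After shrinking $S$, we may assume that $G_su\ge\delta G_s\bar u$ on $S$ for some $\delta\in(0,1)$.

Next solve $Mk+sk^+=h1_S$. By (3.1), $k$ is a non-zero element of $K\cap D$, and
$$Mk\le h1_S,\qquad(M+s)k\le h1_S.$$
Since $M(\bar u-k)\ge0$, we have $\bar u-k\in K$. Since $K$ is pointed, $-k\notin K$. Therefore
$$\sigma=\min\{\lambda\ge0:\lambda\bar u-k\in K\}$$
exists and is positive.

Consider $x=\sigma\bar u-k-\sigma u$. Off $S$ we have $Mx\ge\sigma(h-|Mu|)\ge0$. On $S$ we have $G_0x\ge G_0(\sigma\bar u-k)\ge0$. Property (b) of $G_0$ gives $x\in K$, and hence $G_sx\ge0$.

Now consider $x'=\sigma(1-\delta)\bar u-k$. Off $S$ we have $(M+s)x'\ge0$. On $S$,
$$G_sx'=G_sx+\sigma(G_su-\delta G_s\bar u)\ge0.$$
Property (b) of $G_s$ gives $x'\in K$. This contradicts the definition of $\sigma$. $\square$

**Theorem 6.3.** If $K$ is pointed, then $M$ has a Minkowski factorization $G$ for which
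$$K=\{u\in X:Gu\ge0\},\qquad\mathcal C=\overline{G^*H_+}. \tag{6.2}$$

**Proof:** Extend $G_0$ to $X$ by continuity. By the Nikishin–Maurey theorem there is $g>0$ such that $G=gG_0$ is bounded from $X$ into $H$. By (3.1) and property (a), $G$ is non-negative on $K$. By property (b) and the pointedness of $K$, $G$ is injective on $D$.

Let $u\in D$ satisfy $Gu\ge0$ on $\{(M+s)u<0\}$. Lemma 6.2, applied to $-u$, shows that $G_su\ge0$ on that set. So $u\in K$, and $Gu\ge0$ everywhere. Thus $G(M+s)^{-1}:H\to H$ is bounded and injective and satisfies (2.4). By Lemma 2.2(ii), its inverse is a Minkowski operator.

It remains to prove that $u\in X$ and $Gu\ge0$ imply $u\in K$. This will also show that $G$ is injective on $X$, and the formula for $\mathcal C$ will follow by duality.

Let $\Gamma=GM^{-1}:H\to H$ and $R_\lambda=(\Gamma^{-1}+\lambda)^{-1}$. For $r\in\mathcal S_0$ and $\lambda>0$ put
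$$r_\lambda=\lambda R_\lambda^*r,\qquad f_\lambda=\lambda(r-r_\lambda).$$
By the resolvent identity, $r_\lambda=\Gamma^*f_\lambda=(M^*)^{-1}G^*f_\lambda$.

For $h\in H_+$ we have $\Gamma(h-\lambda R_\lambda h)=R_\lambda h\ge0$. Property (b) and (4.1) then give $\int(h-\lambda R_\lambda h)r\ge0$. Hence $f_\lambda\ge0$. Since $G$ is non-negative on $K$, it follows that $G^*f_\lambda\in\mathcal C$. So $r_\lambda\in\mathcal S_0$ and $r_\lambda\le r$.

By Lemma 4.1, $r_\lambda$ is bounded in $X$. Also $\Gamma^*r_\lambda=\Gamma^*r-r_\lambda/\lambda\to\Gamma^*r$, and $\Gamma^*$ is injective. Therefore $r_\lambda\rightharpoonup r$ in $X$. If $Gu\ge0$, we conclude that
$$(u,M^*r)=\lim_{\lambda\to\infty}\int f_\lambda\,Gu\ge0.$$
As $M^*r$ is an arbitrary element of $\mathcal C$, we have $u\in K$. $\square$

We can now state the main result.

**Theorem 6.4.** Let $X$ be a separable vector lattice Hilbert space with closed positive cone, and let $M:X\to X^*$ be linear, continuous and coercive. The following are equivalent.

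(i) There is a closed pointed convex cone $Q$ such that, for every $q$, the solution of LC solves LE.

(ii) The admissible costs separate the points of $X$.

(iii) There is an admissible $p$ such that, for each $p'$ in a dense subset of $X^*$, the cost $p+\varepsilon p'$ is admissible for some $\varepsilon>0$.

(iv) $M$ has a Minkowski factorization $G$.

In that case take $Q=\{u:Gu\ge0\}$ and $p=G^*f$, with $f\in H$ and $f>0$ a.e. Then for every $q$ the problems LC, LP and LE have one and the same solution, and LD is solvable with no duality gap.

**Proof:** Statement (i) says that $K$ lies in a closed pointed convex cone, so it is equivalent to (ii). By Theorem 6.3, (ii) implies (iv).

Assume (iv). Take $p=G^*e$ and $p'=G^*f'$, where $|f'|$ is at most a multiple of $e$. These $p'$ are dense because $G$ is injective. So Theorem 5.1 gives (iii).

Under (iii), a vector annihilated by $\mathcal C$ is annihilated by a dense subset of $X^*$. This gives (ii).

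The last assertion follows from Theorems 5.1 and 3.1. $\square$

When $X$ is itself an $L^2$ space, the sums $B+sA$ can be dropped from the statement.

**Corollary 6.5.** If $X=H$, the conditions of Theorem 6.4 hold if and only if $M=BA^{-1}$ for two Minkowski operators $A,B$ with the same domain.

**Proof:** Let $G$ be as in Theorem 6.3. We must show that $A=G^{-1}$ is a Minkowski operator. Suppose $Gu\ge0$ on $\{u<0\}$, and put
$$u^{(s)}=u+(M+s)^{-1}(Mu)^-.$$
Then $Gu^{(s)}\ge Gu$. Also $(M+s)u^{(s)}=su+(Mu)^+$ is negative only where $u<0$. Since $G(M+s)^{-1}$ satisfies (2.4), $Gu^{(s)}\ge0$. Letting $s\to\infty$ gives $Gu\ge0$, and Lemma 2.2(ii) applies.

Conversely, let $G=A^{-1}$. Run the iteration of Theorem 5.1 with $L_0=B$, $L_1=A$, $b_0=\lambda b$ and $b_1=\lambda$. This time let $y^J$ be the sum of the even terms and $z^J$ the sum of the odd terms. Then
$$M^*y^J+z^J=p-G^*f_{J+1}\le p.$$
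Coercivity bounds $y^J$, and the inequality then bounds $z^J$. The limits satisfy $M^*y_\lambda+z_\lambda=p$ and $z_\lambda=\lambda G^*(by_\lambda-z_\lambda)$. As before, letting $\lambda\to\infty$ gives $(M^*+b)^{-1}p\ge0$. So $G^*H_+\subset\mathcal C$, and (ii) holds. $\square$

## 7. Three examples

### 7.1 An obstacle problem with a repulsive nonlocal term

Let $\Omega\subset\mathbb R^n$ be a bounded domain, $X=H^1_0(\Omega)$ and $H=L^2(\Omega)$. Let $\Lambda=-\Delta$ with Dirichlet conditions, and put
$$M=\Lambda+\alpha+\gamma\Lambda^{-1},\qquad\gamma>0,\quad\alpha\ge2\sqrt\gamma.$$
This operator arises when the inhibitor is eliminated from a linear activator–inhibitor system. Its maximum principle was studied by de Figueiredo and Mitidieri [1986]. For disjoint non-zero $u,v\ge0$ we have $(v,Mu)=\gamma\int v\Lambda^{-1}u>0$. So Condition Z fails, and by Corollary 3.2 Condition S fails too.

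Write $\alpha=a+a'$ and $\gamma=aa'$ with $a,a'>0$. The operator $G=I+a\Lambda^{-1}$ maps $D$ onto itself, and
$$A=I-a(\Lambda+a)^{-1},\qquad B=\Lambda+a'.$$
Thus
$$B+sA+\lambda=(\Lambda+a'+s+\lambda)-sa(\Lambda+a)^{-1}.$$
The subtracted operator is positive and has norm at most $s$, so a Neumann series gives a positive inverse. Hence $G$ is a Minkowski factorization. For every $q$, the obstacle problem for $M$ is equivalent to the linear program with cost $p=1+a\Lambda^{-1}1$.

### 7.2 A singular integral operator

Let $X=H=L^2(\mathbb R^n)$, $A=1-\Delta$ and $B=1-\sum a_{ij}\partial_i\partial_j$, where $(a_{ij})$ is constant and positive definite. Both are Minkowski operators with domain $H^2(\mathbb R^n)$. The Fourier multiplier $M=BA^{-1}$ is bounded and coercive, so Corollary 6.5 applies.

Brézis and Evans [1979] solved the Bellman equation for two elliptic operators by passing to a variational inequality of this kind. Corollary 6.5 shows that every coercive complementarity problem in a separable $L^2$ space which is a least element problem for all $q$, in one closed order, comes from a two-operator Bellman equation in the same way.

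### 7.3 A single admissible cost

Let $X=\mathbb R^3$ with unit vectors $\epsilon_i$, indices modulo 3, and let $M\epsilon_i=\epsilon_i+\epsilon_{i+1}$. This matrix is coercive. With $\beta_i=1+b_i$, the solution of $(M^*+b)y=(1,1,1)$ has
$$y_1=\frac{\beta_2\beta_3-\beta_3+1}{\beta_1\beta_2\beta_3+1}>0,$$
and cyclically. So $(1,1,1)$ is admissible.

For $q=\epsilon_{i+2}-M\epsilon_{i+1}$ we have $x(q)=\epsilon_{i+1}$ and $\epsilon_i\in F(q)$. Hence every admissible $p$ satisfies $p_i\ge p_{i+1}$ for all $i$, and $\mathcal C$ is a single ray.

Thus the existence of one strictly positive admissible cost cannot replace conditions (i)–(iii) of Theorem 6.4. Sections 3 and 4 still apply to such operators.
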